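# Sharp exponents in the linear Franks' lemma for geodesic flows on short arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case constant in the linear $C^2$ Franks' lemma for geodesic flows when the perturbation must lie in an arbitrarily thin tube around a part of the geodesic of total length $\tau$. For a generic metric on a closed manifold of any dimension $n\ge3$, this constant is at least of order $\tau^6$, and the exponent $6$ is optimal. For every metric in these dimensions it is at most of order $\tau^5$, except possibly on certain manifolds of dimension $4$ and $8$.

## 1. Introduction

Franks' lemma, which dates from 1971 [8], realizes small changes of the derivative of a diffeomorphism along a periodic orbit by $C^1$-small perturbations with small support. Its analogue for geodesic flows concerns the linearized Poincaré map of a geodesic arc, an element of
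$$\mathrm{Sp}(m)=\{X\in M_{2m}(\mathbb R)\mid X^{\mathsf T}\mathbb JX=\mathbb J\},\qquad \mathbb J=\begin{pmatrix}0&I_m\\-I_m&0\end{pmatrix}.$$
Contreras and Paternain [7] established it on surfaces. Contreras [5] treated higher dimensions, for the open and dense set of metrics such that every arc of a fixed length has a point where the curvature matrix has simple spectrum. Shorter proofs are due to Visscher [15] and Lazrag [10].

Lazrag states the lemma in linear form: perturbations of size $r$ realize a ball of radius proportional to $r$. They can be supported in any tube around the arc, away from finitely many transverse geodesics [10, Theorem 1.1 and Proposition 1.2]. We determine what remains of the constant of proportionality when only a small part of the arc may be touched.

Let $M$ be a closed connected manifold of dimension $n=m+1\ge2$. All metrics are smooth. Fix a metric $g$ and a number $T>0$ smaller than its injectivity radius. An *arc* is a unit speed geodesic $\gamma:[0,T]\to M$ with a parallel orthonormal normal frame. A metric $\bar g$ is *admissible* if it equals $g$ near the endpoints and has $\gamma$ as a unit speed geodesic. Its linearized Poincaré map, written in the given frames at the endpoints, is $P_{\bar g}(\gamma)\in\mathrm{Sp}(m)$.

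Let $E\subset(0,T)$ be a nonempty open set, of measure $|E|$. We write $X\in\mathcal P(\gamma,E,r)$ if, for every neighbourhood $W$ of $\gamma(E)$ in $M$, some admissible $\bar g$ satisfies
$$\operatorname{supp}(\bar g-g)\subset W,\qquad \|\bar g-g\|_{C^2}<r,\qquad P_{\bar g}(\gamma)=X.$$
The best linear constants are
$$F(\gamma,E)=\sup\{a\ge0\mid B(P_g(\gamma),ar)\cap\mathrm{Sp}(m)\subset\mathcal P(\gamma,E,r)\text{ for all small }r>0\},$$
$$F_g(\tau)=\inf\{F(\gamma,E)\mid \gamma\text{ an arc},\ |E|=\tau\}.$$

For a unit vector $v$, define symmetric endomorphisms $R_v^{(j)}$ of $v^\perp$ by
$$\langle R_v^{(j)}x,x\rangle=(\nabla^j_{v,\dots,v}R)(x,v,v,x).$$
Thus $R_v=R_v^{(0)}$ is the Jacobi operator, and $R'_v=R_v^{(1)}$, $R''_v=R_v^{(2)}$ are its derivatives along the geodesic. Set $\kappa(g)=3$ if $n=2$. If $n\ge3$, set $\kappa(g)=4+d$, where $d\ge0$ is the least integer such that, for every $v$, no nonzero skew-symmetric endomorphism of $v^\perp$ commutes with all of $R_v^{(0)},\dots,R_v^{(d)}$. If there is no such integer, set $\kappa(g)=\infty$.

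**Theorem 1.1.** *Let $\kappa=\kappa(g)$.*

*(a) If $\kappa<\infty$, there is $c>0$ such that for every arc $\gamma$, every nonempty open $E\subset(0,T)$ and $0<r<c|E|^\kappa$,*
$$B\big(P_g(\gamma),\,c|E|^\kappa r\big)\cap\mathrm{Sp}(m)\subset\mathcal P(\gamma,E,r).$$
*The perturbations can be chosen conformal.*

*(b) For every integer $k\le\kappa$, there are an arc $\gamma$ and $C>0$ such that $F(\gamma,(0,\tau))\le C\tau^k$ for $0<\tau\le T$.*

*In particular $F_g(\tau)\asymp\tau^\kappa$ when $\kappa<\infty$.*

For $n\ge3$, the value $\kappa=4$ means that Contreras' condition holds at every point of every geodesic. Topology usually forbids this.

**Theorem 1.2.** *Let $n\ge3$. In each of the following cases, every metric on $M$ has a Jacobi operator with a repeated eigenvalue, and hence has $\kappa\ge5$:*

*(a) $n\ne4,8$;*

*(b) $n=4$, unless $M$ is orientable and $2\chi(M)=-3|\operatorname{sign}(M)|<0$;*

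*(c) $n=8$, and either $M=S^8$ or the real Pontryagin class $p_1(M)$ is nonzero.*

In the other direction, there is a generic bound that does not depend on the dimension.

**Theorem 1.3.** *Let $n\ge3$.*

*(a) The set of metrics with $\kappa\le6$ is $C^4$-open, and is $C^\infty$-dense in every conformal class.*

*(b) There are nonempty $C^4$-open sets of metrics on $M$ with $\kappa=6$. Every $C^2$-neighbourhood of a metric with $\kappa\ge5$ contains one.*

The bound of Theorem 1.2 is also attained.

**Proposition 1.4.** *Suppose that $M$ is $S^3$ or $\mathbb T^3$, or that $n\ge4$ and $\mathbb T^2$ acts smoothly and freely on $M$. Then $\kappa\le5$ on a nonempty $C^3$-open set of metrics.*

So on the manifolds of Theorem 1.2, which include all spheres of dimension at least $3$, a generic metric satisfies
$$F_g(\tau)\asymp\tau^5\qquad\text{or}\qquad F_g(\tau)\asymp\tau^6.$$
Both alternatives occur on open sets in every dimension $n\ge3$: take $\mathbb T^n$ for $n\ne8$, and $\mathbb T^4\times\mathbb{CP}^2$ for $n=8$. We do not know whether $\kappa=4$ occurs on the manifolds left out of Theorem 1.2.

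The earlier versions of the lemma, including the one for Tonelli Lagrangians in [6], are stated for lengths bounded away from zero, although the scale $\tau^3$ is visible in Visscher's perturbations. Lazrag, Rifford and Ruggiero [11] removed the curvature assumption, with a ball of radius proportional to $r^2$. Our upper bounds concern the linear constant and do not restrict that result.

We use the control system of Rifford and Ruggiero [13]. The commutator with $R_v$ already appears in [5, 10], and Theorem 1.3(a) is in the spirit of the genericity theorem [5, Theorem 6.1]. Theorem 1.2(a) is the familiar argument with vector fields on spheres, which Chi [4] applied to Jacobi operators. In dimension four there is no pointwise obstruction, and Theorem 1.2(b) rests on a comparison of the two halves of the Weyl tensor (Proposition 4.1) that appears to be new.

Section 2 contains the control-theoretic estimates. Sections 3 to 6 prove the four statements in order.

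## 2. Preliminaries in geometric control theory

We write $\mathcal S(m)$ for the symmetric $m\times m$ matrices, with the trace inner product. In this section $K:[0,T]\to\mathcal S(m)$ is smooth, and $c,C$ denote positive constants depending only on $m$, $T$ and a bound for $|K|$.

### 2.1. The End-Point mapping

For $u\in L^\infty([0,T];\mathcal S(m))$, let $\mathcal E(u)=X(T)$, where
$$\dot X=\begin{pmatrix}0&I_m\\-K(t)-u(t)&0\end{pmatrix}X,\qquad X(0)=I_{2m}.$$
Let $S(t)$ be the solution for $u=0$. Its first $m$ rows form a matrix $Z(t)$ with $\ddot Z=-KZ$. The map
$$\Psi(X)=-\mathbb J\log\big(S(T)^{-1}X\big)\in\mathcal S(2m)$$
is a uniformly bi-Lipschitz chart of $\mathrm{Sp}(m)$ near $S(T)$. Put $G=\Psi\circ\mathcal E$ for $\|u\|_\infty\le c$. Variation of constants and the identity $S^{-1}\mathbb J=\mathbb JS^{\mathsf T}$ give
$$DG(0)u=Lu:=\int_0^TZ^{\mathsf T}uZ\,dt,\qquad \|DG(u)-L\|\le C\|u\|_\infty.\tag{2.1}$$
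For $Y\in\mathcal S(2m)$ put $b_Y=ZYZ^{\mathsf T}$, so that
$$\langle Lu,Y\rangle=\int_0^T\langle u,b_Y\rangle\,dt.\tag{2.2}$$
Finally, set
$$\sigma(E)=\min_{|Y|=1}\int_E|b_Y|\,dt.$$

### 2.2. First order controllability on a set of times

**Proposition 2.1.** *Suppose that $\sigma=\sigma(E)>0$. If $X\in\mathrm{Sp}(m)$ and $|X-S(T)|\le c\sigma^2$, then $X=\mathcal E(u)$ for some $u\in C_c^\infty(E;\mathcal S(m))$ with $\|u\|_\infty\le C|X-S(T)|/\sigma$.*

*Proof.* By (2.2), the convex set $\{Lu\mid u\in C_c^\infty(E),\ \|u\|_\infty\le1\}$ has support function $Y\mapsto\int_E|b_Y|$. It therefore contains the open ball of radius $\sigma$. Choosing preimages of an orthonormal basis, we obtain a linear right inverse $N:\mathcal S(2m)\to C_c^\infty(E)$ of $L$, of norm at most $C/\sigma$.

By (2.1), $\|D(G\circ N)(\xi)-I\|\le C|\xi|/\sigma^2\le\frac12$ on a ball of radius $c\sigma^2$. The contraction principle solves $G(N\xi)=\Psi(X)$ with $|\xi|\le2|\Psi(X)|$. Take $u=N\xi$. ∎

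To estimate $\sigma(E)$ we need the order of vanishing of $b=b_Y$. Write
$$SYS^{\mathsf T}=\begin{pmatrix}b&p^{\mathsf T}\\p&q\end{pmatrix},\qquad Q=\tfrac12(p-p^{\mathsf T}).$$

**Proposition 2.2.** *For each $t_0$, the map $Y\mapsto(b,\dot b,\ddot b,Q)(t_0)$ is an isomorphism onto $\mathcal S(m)^3\times\mathfrak{so}(m)$. For $j\ge0$, we have $b(t)=O(|t-t_0|^{j+3})$ if and only if*
$$b(t_0)=\dot b(t_0)=\ddot b(t_0)=0\quad\text{and}\quad[K^{(i)}(t_0),Q(t_0)]=0\ \text{ for }0\le i<j.$$

*Proof.* From $\ddot Z=-KZ$ we get $\dot b=p+p^{\mathsf T}$, $\dot p=q-Kb$ and $\dot q=-Kp^{\mathsf T}-pK$. Hence $p=\frac12\dot b+Q$ and $2q=\ddot b+Kb+bK$, which proves the first assertion. Moreover,
$$\dot Q=-\tfrac12[K,b],\qquad b^{(3)}=2[K,Q]-(K\dot b+\dot bK)-\frac d{dt}(Kb+bK).$$
If $b=O(|t-t_0|^{j+3})$, these identities give $b^{(3)}(t)=2[K(t),Q(t_0)]+O(|t-t_0|^{j+2})$. Thus $b^{(j+3)}(t_0)=2[K^{(j)}(t_0),Q(t_0)]$, and the second assertion follows by induction on $j$. ∎

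## 3. Proof of Theorem 1.1

We first record a consequence of the coordinate formula for curvature. Let $h$ be a symmetric tensor that is $O(|z|^{j+2})$ in coordinates $z$ centred at a point. Replacing $g$ by $g+h$ leaves $\nabla^iR$ unchanged at that point for $i<j$. It changes $(\nabla^j_{v,\dots,v}R)(x,v,v,x)$ by
$$-\tfrac12\,\partial_v^j\big(\partial_v^2h(x,x)+\partial_x^2h(v,v)-2\,\partial_x\partial_vh(x,v)\big)(0),\tag{3.1}$$
where $x$ and $v$ are treated as constant vectors.

We apply Section 2 to the curvature matrix $K(t)$ of an arc, whose derivatives $K^{(j)}(t)$ represent $R^{(j)}_{\dot\gamma(t)}$. Let $(t,y)$ be Fermi coordinates. Constants may now depend on $g$ and $T$.

*Proof of (a).* By Proposition 2.2 and the definition of $\kappa$, the relation $b_Y=O(|t-t_0|^\kappa)$ forces $Y=0$. (For $m=1$, note that $Q=0$.) The space of arcs is compact, so
$$\max_{i\le\kappa-1}|b_Y^{(i)}(t)|\ge c,\qquad \|b_Y\|_{C^\kappa}\le C$$
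for all arcs, all $t$ and $|Y|=1$. We can therefore divide $[0,T]$ into a bounded number of intervals, on each of which some entry of $b_Y$ has a derivative of some order $i\le\kappa-1$ bounded away from zero.

The sublevel set lemma (see [3]) states that $|\phi^{(i)}|\ge1$ on an interval, with $i\ge1$, implies $|\{|\phi|\le\varepsilon\}|\le C_i\varepsilon^{1/i}$. Hence $|\{|b_Y|\le\varepsilon\}|\le C\varepsilon^{1/(\kappa-1)}$ for small $\varepsilon$. If $\varepsilon$ is a small multiple of $|E|^{\kappa-1}$, then $|b_Y|>\varepsilon$ on at least half of $E$. Consequently
$$\sigma(E)\ge c_1|E|^\kappa.$$

Let $r$ and $X$ be as in (a), with the constant $c$ of the statement small compared with $c_1$. Proposition 2.1 gives $u\in C_c^\infty(E)$ with $\mathcal E(u)=X$ and $\|u\|_\infty\le Ccr$. Choose a cutoff function $\zeta$ equal to $1$ near $0$, and put
$$\bar g=e^{2f}g,\qquad f(t,y)=-\tfrac12\zeta(y/\rho)\langle u(t)y,y\rangle.$$
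Since $f$ and $df$ vanish on $\gamma$, the metric is admissible and the frame remains parallel. By (3.1) the new curvature matrix is $K+u$, so $P_{\bar g}(\gamma)=X$. Finally,
$$\|f\|_{C^2}\le C\|u\|_\infty+C\rho\|u\|_{C^2}.$$
If $c$ is small, then for all small $\rho$ we have $\|\bar g-g\|_{C^2}<r$, with support in any prescribed neighbourhood of $\gamma(E)$. ∎

*Proof of (b).* We claim that $F(\gamma,E)\le C\sigma(E)$. Let $r$ be small and $X\in\mathcal P(\gamma,E,r)$. Realize $X$ by a perturbation supported in $\{t\in E,\ |y|<\rho\}$. Integrating from the boundary of this tube gives $\|\bar g-g\|_{C^1}\le C\rho r$. So the $\bar g$-parallel frame with the same initial value stays within $C\rho r$ of the original frame.

In that frame the curvature matrix of $\bar g$ is $K+u$, with $|u|\le Cr$ on $E$ and $|u|\le C\rho r$ elsewhere. Thus $X=\mathcal E(1_Eu)+O(\rho r)$. Let $Y$ attain the minimum defining $\sigma(E)$. Using (2.1) and (2.2), and letting $\rho\to0$, we find
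$$|\langle\Psi(X),Y\rangle|\le C\sigma(E)r+Cr^2.$$
For $0<a<F(\gamma,E)$ and small $r$, this applies to $X=\Psi^{-1}(carY)$. Dividing by $r$ and letting $r\to0$ proves the claim.

By the definition of $\kappa$ and Proposition 2.2, there are an arc and a unit $Y$ with $b_Y(t)=O(t^{k-1})$. For this arc $\sigma((0,\tau))\le C\tau^k$. ∎

## 4. Proof of Theorem 1.2

Suppose that every $R_v$ has simple spectrum. The eigenlines split the bundle $v^\perp$ over the unit tangent bundle $SM$ into line bundles. Restricting to one fibre, which is simply connected, shows that $S^{n-1}$ is parallelizable. By [2], $n$ is $4$ or $8$. This proves (a).

Let $n=8$. The pullback of $TM$ to $SM$ is a sum of line bundles, so its real Pontryagin classes vanish. The map $H^4(M;\mathbb R)\to H^4(SM;\mathbb R)$ is injective by the Gysin sequence, so $p_1(M)=0$. If $M=S^8$, then $SM$ is the simply connected Stiefel manifold $V_{9,2}$, and the eigenlines give a section of $SO(9)\to V_{9,2}$. This would embed $\pi_7(V_{9,2})=\mathbb Z/2$ in $\pi_7(SO(9))=\mathbb Z$. This proves (c).

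We turn to dimension four. Let $\star$ be the Hodge star on $\Lambda^2\mathbb R^4=\Lambda^+\oplus\Lambda^-$. Write a symmetric endomorphism of this space as
$$\mathcal R=\begin{pmatrix}A^+&B\\B^{\mathsf T}&A^-\end{pmatrix}.$$
We do not impose the Bianchi identity. For a unit vector $v$, define $\mathcal R_v$ on $v^\perp$ by $\langle\mathcal R_vx,x\rangle=\langle\mathcal R(v\wedge x),v\wedge x\rangle$. Let $\mathcal O$ be the set of $\mathcal R$ for which every $\mathcal R_v$ has simple spectrum. It is open. It is also nonempty, since $\mathcal R_v$ is conjugate to $\frac12A^+$ when $B=A^-=0$.

Let $a_1^\pm\le a_2^\pm\le a_3^\pm$ be the eigenvalues of $A^\pm$, and put
$$\delta_i=(a_{i+1}^+-a_i^+)-(a_{i+1}^--a_i^-),\qquad i=1,2.$$

**Proposition 4.1.** *If $\mathcal R\in\mathcal O$, then $\delta_1\delta_2>0$.*

We use the pencil $\mathcal R-t\star$, familiar from Thorpe's work [14]. Let $\nu_1(t)\le\dots\le\nu_6(t)$ be its eigenvalues. The next lemma is a real form of the classical construction of the nodes of the Kummer surface of a quadratic line complex (see [9]).

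**Lemma 4.2.** *Suppose that $\star\mathcal R$ has six distinct complex eigenvalues, at least one of them real, and that $\nu_3(t)<0<\nu_5(t)$ for all real $t$. Then some $\mathcal R_v$ has rank one.*

*Proof.* The operator $\star\mathcal R$ is self-adjoint for the form $\beta(\omega,\eta)=\langle\star\omega,\eta\rangle$, which we extend complex bilinearly. Let $k_j$ be its eigenvalues and $w_j$ corresponding eigenvectors. They are $\beta$-orthogonal, and $\beta(w_j,w_j)\ne0$. Put $\Delta(t)=\prod_j(t-k_j)$.

The real $k_j$ are exactly the zeros of $\nu_4$. At such a zero, with $w_j$ real,
$$\nu_4'(k_j)=-\beta(w_j,w_j)/|w_j|^2.$$
So the signs of $\beta(w_j,w_j)$ alternate along the real eigenvalues, as do the signs of $\Delta'(k_j)$. For a suitable $\epsilon=\pm1$ we may therefore normalize
$$\beta(w_j,w_j)=\epsilon/\Delta'(k_j)\quad\text{for all }j,$$
with real eigenvectors for real eigenvalues and conjugate eigenvectors for conjugate ones.

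For a real polynomial $\phi(t)=\phi_0+\phi_1t+\phi_2t^2$, put $\omega_\phi=\sum_j\phi(k_j)w_j$. These vectors form a real three-dimensional space $\Pi$. By Lagrange interpolation, $\sum_j\psi(k_j)/\Delta'(k_j)$ is the coefficient of $t^5$ in $\psi$ whenever $\deg\psi\le5$. Hence
$$\beta(\omega_\phi,\omega_\phi)=0,\qquad \langle\mathcal R\omega_\phi,\omega_\phi\rangle=\beta(\star\mathcal R\omega_\phi,\omega_\phi)=\epsilon\phi_2^2.$$
Thus $\Pi$ is isotropic for $\beta$, and the quadratic form of $\mathcal R$ has rank one on it.

The isotropic three-planes form two families, $v\wedge\mathbb R^4$ and $\Lambda^2(v^\perp)$, which are exchanged by any reflection of $\beta$. After changing the sign of one real $w_j$ if necessary, we have $\Pi=v\wedge\mathbb R^4$. ∎

*Proof of Proposition 4.1.*

*Step 1.* We show that the open condition
$$\nu_5(t_1)<\nu_3(t_2)\quad\text{for some }t_1,t_2\in\mathbb R\tag{4.1}$$
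is dense in $\mathcal O$. Symmetric matrices with a repeated eigenvalue have codimension two. After a small perturbation we may therefore assume that $\mathcal R-t\star$ has simple spectrum for every real $t$. We may also assume that $\star\mathcal R$ has distinct eigenvalues. Then so does $\star(\mathcal R-\lambda)$ for all but finitely many $\lambda$, since its discriminant is a nonzero polynomial in $\lambda$.

As $|t|\to\infty$, we have $\nu_3\to-\infty$ and $\nu_4,\nu_5\to+\infty$. Also $\min\nu_4<\min\nu_5$. If $\max\nu_3<\min\nu_5$, then Lemma 4.2 applies to $\mathcal R-\lambda$ for some $\lambda$ slightly below $\min\nu_5$. This makes $\lambda$ a double eigenvalue of some $\mathcal R_v$, a contradiction.

So $\nu_5(t_1)\le\nu_3(t_2)$ for some $t_1\ne t_2$. Suppose that both sides equal $\lambda$. The corresponding eigenvectors satisfy $(\mathcal R-\lambda)w_i=t_i\star w_i$, so they are independent. Choose a symmetric $H$ with $\langle Hw_1,w_1\rangle<0<\langle Hw_2,w_2\rangle$. Then $\mathcal R+\varepsilon H$ satisfies (4.1) for small $\varepsilon>0$.

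*Step 2.* We show that (4.1) implies $\delta_2(\delta_1+\delta_2)>0$. Reversing the orientation replaces $t$ by $-t$ and $\delta_i$ by $-\delta_i$, so we may assume $t_1<t_2$. Choose $\lambda$ strictly between the two sides of (4.1), and replace $\mathcal R$ by
$$\frac2{t_2-t_1}\Big(\mathcal R-\lambda-\frac{t_1+t_2}2\star\Big).$$
This multiplies both $\delta_i$ by a positive number. Now $\mathcal R+\star$ has at least five negative eigenvalues, and $\mathcal R-\star$ has at least four positive ones. Restriction to $\Lambda^+$ gives $a_2^+<-1$ and $a_3^+>1$.

Hence $A^++1$ and $A^+-1$ each have exactly two negative eigenvalues and one positive eigenvalue. By additivity of inertia, their Schur complements are definite:
$$A^--1-B^{\mathsf T}(A^++1)^{-1}B<0<A^-+1-B^{\mathsf T}(A^+-1)^{-1}B.$$
With $U=((A^+)^2-1)^{-1/2}B$ and $D=1-U^{\mathsf T}U$, this reads
$$U^{\mathsf T}A^+U-D<A^-<U^{\mathsf T}A^+U+D.$$
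In particular $D>0$. For a unit $\omega\in\Lambda^-$ put $\theta=|U\omega|^2\in[0,1)$. Then
$$a_1^+\le\theta a_1^+-(1-\theta)<\langle A^-\omega,\omega\rangle<\theta a_3^++(1-\theta)\le a_3^+.$$
On a subspace of dimension at least two, $U\omega$ is orthogonal to a fixed eigenvector for $a_1^+$. There the lower bound holds with $a_2^+$ in place of $a_1^+$. Therefore
$$a_1^->a_1^+,\qquad a_2^->a_2^+,\qquad a_3^-<a_3^+,$$
which gives $\delta_2>0$ and $\delta_1+\delta_2>0$.

*Step 3.* Replacing $\mathcal R$ by $-\mathcal R$ preserves $\mathcal O$ and exchanges $\delta_1$ and $\delta_2$. Steps 1 and 2 thus give $\delta_1\delta_2>0$ on a dense subset of $\mathcal O$, and so $\delta_1\delta_2\ge0$ on $\mathcal O$. Each of the four eigenvalue gaps can be enlarged independently by a small perturbation. A point of $\mathcal O$ with $\delta_1\delta_2=0$ would therefore have neighbours with $\delta_1\delta_2<0$, which is impossible. ∎

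We can now prove (b). By Proposition 4.1, applied to the curvature operator, each tangent space has exactly one orientation for which $\delta_1,\delta_2>0$. This orients $M$. The halves $W^\pm$ of the Weyl tensor are the traceless parts of $A^\pm$, and $|W^\pm|^2=\frac13\sum_{i<j}(a_i^\pm-a_j^\pm)^2$. So $W^+$ has simple spectrum and $|W^+|>|W^-|$ at every point. Recall the standard identities (see [1])
$$12\pi^2\operatorname{sign}(M)=\int_M\big(|W^+|^2-|W^-|^2\big),\qquad p_1(\Lambda^+)[M]=2\chi(M)+3\operatorname{sign}(M).$$
The first gives $\operatorname{sign}(M)>0$. The eigenlines of $W^+$ split $\Lambda^+$ into line bundles, so the second gives $2\chi(M)=-3\operatorname{sign}(M)$. ∎

## 5. Proof of Theorem 1.3

Dimensions below are those of semialgebraic sets, and $m\ge2$.

**Lemma 5.1.**

*(a) The set $\mathcal C=\{(K,[Q])\in\mathcal S(m)\times\mathbb P(\mathfrak{so}(m))\mid[K,Q]=0\}$ has dimension at most $\dim\mathcal S(m)-2$.*

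*(b) For $0\ne Q\in\mathfrak{so}(m)$, the map $K\mapsto[K,Q]$ on $\mathcal S(m)$ has rank at least $2m-2$.*

*(c) The set $\Sigma_j\subset\mathcal S(m)^{j+1}$ of tuples commuting with a common nonzero skew-symmetric matrix has codimension at least $2+j(2m-2)$.*

*Proof.* (a) The matrices with $s$ distinct eigenvalues, of multiplicities $m_1,\dots,m_s$, form a set of dimension $s+\binom m2-\sum\binom{m_i}2$. The fibre of $\mathcal C$ over each has dimension $\sum\binom{m_i}2-1$, and is empty unless $s\le m-1$. Add the two dimensions.

(b) If $Q$ has eigenvalues $\mathrm i\theta_l$, the map is diagonalizable with eigenvalues $\mathrm i(\theta_l+\theta_{l'})$, $l\le l'$. Let $k$ be the multiplicity of the largest $\theta_l$. The number of positive sums is at least
$$\tfrac12k(k+1)+k(m-2k)\ge(2k-1)+(m-2k)=m-1.$$
There are equally many negative sums.

(c) Use (a) for the first matrix and (b) for each of the others. ∎

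*Proof of Theorem 1.3(a).* By compactness of $SM$, the condition $\kappa\le4+j$ is $C^{j+2}$-open.

For density, fix a unit vector $v$ and normal coordinates $(t,y)$ with $v=\partial_t$. Let $H\in\mathcal S(m)$, and let $f=-t^j\langle Hy,y\rangle/(2\,j!)$ near the origin. By (3.1), passing to $e^{2f}g$ adds $H$ to $R_v^{(j)}$ and preserves the lower derivatives.

By compactness there is thus a finite-dimensional space $\mathcal H$ of functions with the following property. For $f\in\mathcal H$ near $0$ and every $v\in SM$, the triple $(R_v,R_v',R_v'')$ of $e^{2f}g$ depends submersively on $f$. Here we keep the unit tangent bundle of $g$, since a conformal change preserves $v^\perp$ and renormalizing $v$ only rescales the operators.

The pairs $(f,v)$ whose triple lies in $\Sigma_2$ form a countable union of submanifolds of codimension at least
$$4m-2>2m+1=\dim SM.$$
Their projection to $\mathcal H$ has measure zero. Hence $\kappa(e^{2f}g)\le6$ for almost every small $f\in\mathcal H$. ∎

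*Proof of Theorem 1.3(b).* A metric that is flat on a ball has $\kappa\ge5$, so it suffices to prove the second assertion.

Let $\mathcal F\to M$ be the bundle of pairs $(v,P)$, where $v$ is a unit vector and $P\subset v^\perp$ is a two-plane. Its fibres have dimension $3m-4$. Let $\mathcal V\to\mathcal F$ be the bundle of symmetric endomorphisms of $v^\perp$, modulo those having $P$ inside an eigenspace. It has rank $2m-2$ and splits as $\mathcal V_1\oplus\mathcal V_2$, where $\mathcal V_1$ consists of the traceless forms on $P$ and $\mathcal V_2=\operatorname{Hom}(P,P^\perp\cap v^\perp)$.

The operators $R_v$ and $R'_v$ define sections $\Phi_0$ and $\Phi_1$ of $\mathcal V$. At a common zero, both commute with the infinitesimal rotation of $P$, so $\kappa\ge6$. A transverse zero of $(\Phi_0,\Phi_1)$ survives $C^4$-small changes of the metric. In view of (a), it is enough to create one by a $C^2$-small change.

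Since $\kappa(g)\ge5$, the section $\Phi_0$ has a zero $(v,P)$, over a point $o$. Take normal coordinates $(t,y)$ at $o$ with $v=\partial_t$ and $P=\operatorname{span}(e_1,e_2)$. We add to $g$ homogeneous polynomial tensors of degrees $2$, $3$ and $4$, cut off at a small scale. Only the quadratic one needs small coefficients for the total change to be $C^2$-small.

*Degree 2.* We may make any small change of the curvature tensor at $o$. First arrange that $P$ is a full eigenspace of $R_v$. Next arrange that the linear form $\varphi(x)=R(e_1,e_2,v,x)$ is nonzero on $P$. For this, add a small multiple of the algebraic curvature tensor $(e_1\wedge e_2)\odot(v\wedge e_1)$, which does not affect $R_v$.

Now $d\Phi_0$ maps the variations of $P$ with $v$ fixed isomorphically onto $\mathcal V_2$. Rotating $v$ towards $w\in P$ changes the form of $R_v$ on $P$ at the rate
$$2R(x,w,v,x)=2\det(x,w)\,\varphi(x).$$
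A product of two nonzero real linear forms is never a multiple of $|x|^2$. So these variations map onto $\mathcal V_1$ modulo $\mathcal V_2$.

It follows that, near $(v,P)$, the zero set $\mathcal Z$ of $\Phi_0$ is a manifold submersing onto $M$. Its fibre $\mathcal Z_o$ has dimension $m-2$ and immerses into the sphere $S_oM$. Terms of higher degree affect neither these facts nor $\mathcal Z_o$.

*Degree 3.* By (3.1), a term $t^3H(dy,dy)$ achieves $R'_v=0$. Next add $t^2\ell(dy,dy;y)$, where $\ell$ is trilinear and symmetric in its first two arguments. This preserves $R'_v=0$. By (3.1), it changes the derivative of $\langle R'_vx,x\rangle$ with respect to $v$, in the direction $w\perp v$, by
$$-3\ell(x,x;w)+2\ell(x,w;x).$$
This linear transformation of $\ell$ is invertible. Indeed, if it vanishes, then $w=x$ gives $\ell(x,x;x)=0$. Differentiating gives $2\ell(x,w;x)=-\ell(x,x;w)$, and so $\ell=0$.

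We can thus prescribe the derivative of $R'$ along $S_oM$. Choose it so that $d\Phi_1$ is injective on $T\mathcal Z_o$.

*Degree 4.* Add $h=t^3\ell(dy,dy;t,y)$, with $\ell$ linear in $(t,y)$. This changes neither $T_{(v,P)}\mathcal Z$ nor $\Phi_1$ over $o$. It adds to the derivative of $R'$ the map $\xi\mapsto-\frac12\partial_\xi\partial_t^3h$, which is an arbitrary linear map $T_oM\to\mathcal S(m)$.

The quotient $T\mathcal Z/T\mathcal Z_o\cong T_oM$ has dimension $m+1$, while $d\Phi_1(T\mathcal Z_o)$ has codimension $m$ in $\mathcal V$. So we can make $d\Phi_1$ surjective on $T\mathcal Z$. The zero is then transverse. ∎

## 6. Proof of Proposition 1.4

The condition $\kappa\le5$ is $C^3$-open, so one metric suffices in each case.

*Dimension three.* By Milnor [12], a left-invariant metric on a unimodular three-dimensional group has an orthonormal frame with $[e_2,e_3]=\lambda_1e_1$, and cyclically. In this frame the Ricci tensor is diagonal with $r_1=2\mu_2\mu_3$, and cyclically, where $\mu_i=\frac12(\lambda_1+\lambda_2+\lambda_3)-\lambda_i$. The choices $(\lambda_i)=(3,4,5)$ and $(1,3,0)$ give metrics on $S^3$ and, after a quotient, on $\mathbb T^3$. Both have distinct $r_i$.

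Relabel so that $r_1<r_2<r_3$, and put $V_\pm=\sqrt{r_3-r_2}\,e_3\pm\sqrt{r_2-r_1}\,e_1$. For $x\perp v$, modulo multiples of $|x|^2$,
$$\langle R_vx,x\rangle\equiv\operatorname{Ric}(x,x)\equiv\langle x,V_+\rangle\langle x,V_-\rangle.$$
So $R_v$ is scalar only if $v$ is parallel to $V_+$ or $V_-$, say to $V_+$. In that case
$$\langle R'_vx,x\rangle\equiv\langle x,\nabla_vV_+\rangle\langle x,V_-\rangle.$$
Both factors are nonzero on $v^\perp$, because
$$|\langle\nabla_{V_+}V_+,e_2\rangle|=|\lambda_1-\lambda_3|\sqrt{(r_3-r_2)(r_2-r_1)}\ne0.$$
Thus $R_v$ and $R'_v$ are never both scalar, and $\kappa\le5$.

*Dimension at least four.* Now $m\ge3$. We need a sliced version of Lemma 5.1(a).

**Lemma 6.1.** *For $\eta\in\mathbb R^m$, let $\mathcal A_\eta=\{K\in\mathcal S(m)\mid Ke_1=\eta\}$. The part of $\mathcal C$ over $\mathcal A_\eta$ has dimension at most $\dim\mathcal A_\eta-2$ if $\eta\notin\mathbb Re_1$, and at most $\dim\mathcal A_\eta-1$ otherwise.*

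*Proof.* The slices with $\eta\notin\mathbb Re_1$ are permuted transitively by scaling, adding scalar matrices and conjugating by $O(m-1)$. So the first bound follows from Lemma 5.1(a).

For the second we may take $\eta=0$. Let $0$ have multiplicity $k$ in $K$, and let $K$ have $s$ other distinct eigenvalues. The count in Lemma 5.1(a) now gives
$$s+\binom{m-1}2+\binom k2-\binom{k-1}2-1.$$
Since $s+k\le m$, this is at most $\binom m2-1=\dim\mathcal A_\eta-1$. ∎

Locally, a $\mathbb T^2$-invariant metric is a matrix function in coordinates $z_0,\dots,z_m$ that does not depend on $z_0,z_1$. Call $\operatorname{span}(\partial_0,\partial_1)$ the vertical plane. Say that a $3$-jet of such a metric is *bad for* a direction $v$ if $(R_v,R'_v)\in\Sigma_1$.

We show that these jets have codimension at least $2m$ if $v$ is not vertical, and at least $m+1$ if it is. There are $m$ parameters of directions and one of vertical directions. So the jets that are bad for some direction have codimension at least $m$. Since $\dim(M/\mathbb T^2)=m-1$, Thom's jet transversality theorem then gives an invariant metric with no bad jet, that is, with $\kappa\le5$.

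Throughout we use that, for a fixed $1$-jet, $(R_v,R'_v)$ is an affine function of the second and third derivatives.

If $v$ is not vertical, choose a linear function $t$ of $z_2,\dots,z_m$ with $t(v)=1$. By (3.1), the tensors $t^2H$ and $t^3H$ with $H(v,\cdot)=0$ show that this affine function is onto $\mathcal S(m)^2$. Lemma 5.1(c) gives codimension at least $2m$.

Let $v$ be vertical. Fix the $0$-jet. After a linear change preserving the vertical plane, we may assume that $g(0)=I$ and $v=\partial_0$. Put $\Omega=\nabla\partial_0$ and $a=\Omega v=-\frac12\operatorname{grad}g_{00}$ at the origin. Since $\partial_0$ is a Killing field,
$$\langle R'_vx,x\rangle=-2\langle R_vx,\Omega x\rangle-2R(x,a,v,x).\tag{6.1}$$
An invariant quadratic term $h$ changes $R_v$ by $-\frac12\operatorname{Hess}h_{00}$. So $R_v$ ranges over a slice $\mathcal A_\eta$, where $\eta$ is a polynomial in the first derivatives of $g$.

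*Case $a\ne0$.* We may assume that $a=|a|e_2$. Consider $h=2z_2z_j\,dz_0\,dz_i$, with $i\notin\{0,2\}$ and $j\ge2$. It does not change $R_v$. By polarization of (3.1), it changes $2R(x,a,v,x)$ by
$$\partial_x\partial_ah(x,v)=|a|(1+\delta_{2j})x_ix_j,$$
where $\delta_{2j}$ is the Kronecker symbol. By (6.1), we can therefore vary all entries of $R'_v$ except the first two diagonal ones, while keeping $R_v$ fixed.

These variations and the identity span a hyperplane of $\mathcal S(m)$. By Lemma 5.1(b), commuting with a given $Q\ne0$ thus imposes at least $2m-3$ independent conditions on them. With Lemma 6.1, the bad jets have codimension at least $2m-2\ge m+1$.

*Case $a=0$.* This is a linear condition of codimension $m-1$ on the first derivatives. Where $\eta\notin\mathbb Re_1$, Lemma 6.1 adds two to the codimension. Where $\eta\in\mathbb Re_1$ it adds one, so it remains to show that $\eta\in\mathbb Re_1$ is a proper algebraic condition on $\{a=0\}$.

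For the metric $\sum dz_i^2+2z_2\,dz_0(dz_1+dz_3)$ near the origin, the Killing field $\partial_0$ has unit length. Hence $a=0$ and $R_v=-\Omega^2$. This is a positive multiple of the projection onto $\operatorname{span}(e_2,e_1+e_3)$, so $e_1$ is not an eigenvector. The codimension is again at least $m+1$. ∎
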